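\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\spn}{span}

\title{On the inductive bias of infinite-depth ResNets\\ and the number of hidden layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the minimum weight norm of a deep \textit{nonlinear} ResNet grows with the penalty $\lambda$ on its residual blocks. With depth-2 blocks, a piecewise linear function that needs $D$ hidden layers costs $\Theta(\lambda^{D/(D+1)})$, however many blocks are available. Thus the hyperparameter that favors low rank when it is small favors low depth when it is large. For one-hidden-layer functions we also find the exact leading constant, and the exponent at every width of the residual stream.
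\end{abstract}

\section{Introduction}

A network trained with weight decay prefers the functions that it can represent with small weights. The least squared weight norm that represents a function is called its cost, and it depends strongly on the architecture. This paper concerns the cost for deep ResNets \cite{he} with an embedding and an unembedding layer. Following Boix-Adsera \cite{ba}, we weight the residual blocks by a hyperparameter $\lambda$ relative to those two layers.

For \textit{linear} ResNets, \cite{ba} shows that the cost is governed by the rank as $\lambda\to0$ and tends to the nuclear norm as $\lambda\to\infty$. For \textit{nonlinear} ResNets, the same paper shows that as $\lambda\to0$ the normalized cost lies between the Jacobian rank and the bottleneck rank of Jacot \cite{jacot}. One of the four cases remains:

\begin{center}
\textit{What replaces the nuclear norm for nonlinear ResNets as $\lambda\to\infty$?}
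\end{center}

One might expect a large penalty simply to switch off the blocks, so that every nonlinear function costs order $\lambda$. However, the embedding and unembedding can amplify whatever small blocks compute. A signal that passes through $D$ blocks of size $\eps$ needs an amplification of $\eps^{-D}$, which suggests a cost of $\min_\eps(\eps^{-D}+\lambda\eps)\asymp\lambda^{D/(D+1)}$. The attenuation of long paths is a familiar idea. It goes back to \cite{veit}, and expansions in the residual scale appear in \cite{dm,yan}. Such expansions do not by themselves give the cost. An infinitely deep ResNet has unboundedly many neurons, and shallow networks are dense, so being close to a shallow network is not in itself an obstruction. Large terms can also cancel, and the ReLU is not smooth.

In Section~\ref{sec:wide}, we prove that the suggested rate is nevertheless correct, with $D$ the least number of hidden layers that represents the function. For example, $\max(x_1,x_2)$ costs $\Theta(\lambda^{1/2})$ and $\max(x_1,x_2,x_3)$ costs $\Theta(\lambda^{2/3})$, although both have bottleneck rank one. The upper bound uses the recent theorem that two hidden layers always suffice \cite{two,zim}. Norm-based separations between one and two hidden layers are known for feedforward networks \cite{owss,powss}. Our lower bound is of a different kind: it applies to ResNets of any depth and width, and gives the exact exponent. For $D=1$, which includes fitting a finite dataset, we compute the leading constant. It is a version of the cost of a shallow network with added linear layers, studied in \cite{ow,pow}.

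In Section~\ref{sec:narrow}, we turn to narrow residual streams, where neurons are forced to read from the directions in which other neurons write. For every one-hidden-layer function and every width, we show that the exponent is still $D/(D+1)$, where $D$ now solves a matrix completion problem. Every positive integer $D$ occurs.

Together with \cite{ba}, these results indicate that $\lambda$ chooses which resource a ResNet economizes on: the dimension of its representations at one extreme, and the number of dependent nonlinear steps at the other. As in \cite{ba}, the statements concern minimum-cost weights and not training dynamics.

\section{The inductive bias of wide residual networks at large $\lambda$ is towards minimizing depth}\label{sec:wide}

We write $\sigma(t)=\max(0,t)$, and use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A \textit{domain} is a nonempty, bounded, connected, open subset of $\R^{d_{in}}$. A finite piecewise linear function (FPLF) $g:\Omega\to\R^{d_{out}}$ is the restriction to $\Omega$ of a continuous function that is affine on each cell of a finite hyperplane arrangement.

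\paragraph{Architecture} A ResNet of width $n$ with $L$ blocks computes
\[
F(x)=W_uz_L+b_u,\qquad z_0=W_ex+b_e\in\R^n,\qquad z_\ell=z_{\ell-1}+f_\ell(z_{\ell-1}).
\]
We treat both variants in \cite{ba}. Blocks of depth $k=1$ are $f_\ell(z)=\sigma(W_\ell z+b_\ell)$, and blocks of depth $k=2$ are $f_\ell(z)=W_{\ell,2}\sigma(W_{\ell,1}z+b_{\ell,1})+b_{\ell,2}$. All block matrices are $n\times n$.

\paragraph{Cost of network} The cost of the weights is
\[
\frac12\|W_u\|_F^2+\frac12\|W_e\|_F^2+
\begin{cases}
\lambda L\sum_\ell\|W_\ell\|_F^2,&k=1,\\[2pt]
\frac\lambda2\sum_\ell\left(\|W_{\ell,1}\|_F^2+\|W_{\ell,2}\|_F^2\right),&k=2.
\end{cases}
\]
Let $c^k_{L,n,\lambda}(g;\Omega)$ be its infimum over networks with $F=g$ on $\Omega$. This is the quantity $c^{k-nonlin}_{L,n,\lambda}$ of \cite{ba}.

\begin{definition}[Depth]
Let $\dep(g;\Omega)$ be the least number of hidden layers in a feedforward ReLU network, of any finite width, that equals $g$ on $\Omega$.
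\end{definition}

\begin{proposition}[Theorem 1 of \cite{two}; see also \cite{zim}]\label{prop:two}
Every FPLF on $\R^{d_{in}}$ is computed exactly by a ReLU network with two hidden layers.
\end{proposition}

Our first result says that the depth can be read off from the growth of the cost. The constants do not depend on $L$, so the bounds persist at infinite depth.

\begin{theorem}[Depth determines the growth of the cost]\label{thm:wide}
Let $g$ be a nonconstant FPLF on a domain $\Omega$, let $D=\dep(g;\Omega)\in\{0,1,2\}$, and let $k\in\{1,2\}$. There are $C,L_0$, depending only on $g$ and $\Omega$, such that
\[
C^{-1}\lambda^{kD/(kD+2)}\le c^k_{L,n,\lambda}(g;\Omega)\le C\lambda^{kD/(kD+2)}
\]
for all $\lambda\ge1$, $L\ge L_0$ and $n\ge n_k$, where $n_2=d_{in}+d_{out}+1$ and $n_1=d_{in}+2d_{out}+2$. The lower bound holds for all $L$ and $n$.
\end{theorem}

Next we identify the bias within the class of one-hidden-layer functions. For a network
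\begin{equation}\label{eq:shallow}
h(x)=b_0+Jx+\sum_{j=1}^m a_j\sigma(w_j\cdot x+b_j),
\end{equation}
define, with infima over positive definite $E\in\R^{d_{in}\times d_{in}}$ and $U\in\R^{d_{out}\times d_{out}}$,
\[
R_1(h)=\inf_E\|E\|_F\sum_j|a_j|\,|E^{-1}w_j|,\qquad
R_2(h)=\inf_{U,E}\|U\|_F\|E\|_F\sum_j|U^{-1}a_j|\,|E^{-1}w_j|.
\]
Let $R_k(g;\Omega)$ be the infimum of $R_k(h)$ over networks \eqref{eq:shallow} equal to $g$ on $\Omega$. Apart from the unpenalized affine term, $R_1^{2/3}$ is the cost in \cite{ow,pow} of a shallow network with one extra linear layer.

Call \eqref{eq:shallow} \textit{reduced} if $a_j\ne0$, $|w_j|=1$, and the hyperplanes $\{w_j\cdot x+b_j=0\}$ are distinct and meet $\Omega$. On a domain, any network \eqref{eq:shallow} can be reduced by using $\sigma(-t)=\sigma(t)-t$ and merging terms.

\begin{theorem}[Explicit formula for the leading constant]\label{thm:const}
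Let $\Omega$ be a domain or a finite set, and suppose $\dep(g;\Omega)=1$. There is $n_0$ such that, uniformly in $L\ge1$ and $n\ge n_0$,
\[
\lim_{\lambda\to\infty}\frac{c^1_{L,n,\lambda}(g;\Omega)}{\lambda^{1/3}}=3\left(\frac{R_1(g;\Omega)}2\right)^{2/3},\qquad
\lim_{\lambda\to\infty}\frac{c^2_{L,n,\lambda}(g;\Omega)}{\lambda^{1/2}}=2R_2(g;\Omega)^{1/2}.
\]
On a domain, $R_k(g;\Omega)=R_k(h)$ for any reduced representation $h$ of $g$.

Moreover, suppose a ResNet computes $g$ on $\Omega$ with cost $(1+o(1))c^k_{L,n,\lambda}(g;\Omega)$. Then it is within $O(\lambda^{-k/(k+2)})$, uniformly on bounded subsets of $\R^{d_{in}}$, of a network \eqref{eq:shallow} with $R_k(h)\le R_k(g;\Omega)+o(1)$.
\end{theorem}

Every function on a finite set has depth at most one. So at large $\lambda$, minimum-cost interpolants generalize like shallow networks regularized by $R_k$. The proofs are in Sections~\ref{sec:pfwide} and~\ref{sec:pfconst}. We first record that a low-rank bias survives. If a ReLU is inserted into a singular value decomposition, then the nuclear norm is replaced by a Schatten quasi-norm.

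\begin{corollary}[Schatten quasi-norms replace the nuclear norm]
Let $g(x)=\sum_js_ju_j\sigma(v_j\cdot x)$ on the open unit ball, where $s_j>0$ and $\{u_j\}$, $\{v_j\}$ are orthonormal families. For $n\ge n_0$, as $\lambda\to\infty$,
\[
c^1_{L,n,\lambda}(g;\Omega)\sim3(\lambda/4)^{1/3}\sum_js_j^{2/3},\qquad
c^2_{L,n,\lambda}(g;\Omega)\sim2\lambda^{1/2}\sum_js_j^{1/2}.
\]
\end{corollary}
\begin{proof}
The representation is reduced, and $\sum_js_ju_jv_j^\top=U\big(\sum_js_j(U^{-1}u_j)(E^{-1}v_j)^\top\big)E$. H\"older's inequality for Schatten quasi-norms, with the nuclear norm on the middle factor, gives $R_2\ge(\sum_js_j^{1/2})^2$. Omitting $U$ gives $R_1\ge(\sum_js_j^{2/3})^{3/2}$. The first bound is approached with $Uu_j=s_j^{1/4}u_j$ and $Ev_j=s_j^{1/4}v_j$, and the second with $Ev_j=s_j^{1/3}v_j$, as the remaining eigenvalues tend to zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wide}}\label{sec:pfwide}

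In both variants, a block is a constant plus a sum of neurons $\sum_{i\in I_\ell}\alpha_i\sigma(\omega_i\cdot z+\beta_i)$. For $k=1$, the $\alpha_i$ are the standard basis vectors. Define the \textit{gain} and the \textit{size} of the network by
\[
G=\|W_u\|_F\|W_e\|_F,\qquad\eps=\sum_\ell\eps_\ell,\qquad
\eps_\ell=\begin{cases}\|W_\ell\|_F,&k=1,\\ \sum_{i\in I_\ell}|\alpha_i||\omega_i|,&k=2.\end{cases}
\]
The AM--GM and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:basic}
\text{cost}\ge G+\lambda\eps^{2/k},\qquad\qquad
\sum_{i\in I_\ell}|u\cdot\alpha_i||\omega_i|\le\eps_\ell|u|\quad\text{for all }u\in\R^n.
\end{equation}
For $k=2$, the first bound can be attained without changing $F$. We multiply the residual stream by a scalar so that $\|W_u\|_F=\|W_e\|_F$, and rescale each neuron so that $|\alpha_i|=|\omega_i|$. We call this \textit{balancing}.

Let $p_i(x)=\omega_i\cdot z_{\ell-1}(x)+\beta_i$ be the preactivation of neuron $i\in I_\ell$. Then $F$ is an affine function plus $\sum_iW_u\alpha_i\sigma(p_i)$. Fix $x_0\in\Omega$, and let
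\[
\bar p_i(x)=p_i(x_0)+\omega_i\cdot W_e(x-x_0).
\]
Replacing every $p_i$ by $\bar p_i$ turns $F$ into a one-hidden-layer network $\bar F$.

Given a line parametrized at unit speed and a scalar FPLF $q$, let $V(q)$ be the sum of the absolute values of the jumps in the slope of $q$ along that line.

\begin{lemma}\label{lem:lin}
Suppose $\eps\le1$, and put $\delta_i=20\eps|\omega_i|\|W_e\|_F$. Then $p_i-\bar p_i$ is $\delta_i$-Lipschitz, and $V(p_i)\le\delta_i$ along every line. For every unit vector $u$ and every $x$,
\begin{equation}\label{eq:sumdelta}
\sum_i|u\cdot W_u\alpha_i|\,\delta_i\le20G\eps^2,\qquad|F(x)-\bar F(x)|\le20G\eps^2|x-x_0|.
\end{equation}
Also, $F(x)-W_uW_ex$ is $2G\eps$-Lipschitz.
\end{lemma}
\begin{proof}
By \eqref{eq:basic}, $f_\ell$ is $\eps_\ell$-Lipschitz. So $z_\ell-z_0$, as a function of $x$, has Lipschitz constant at most $(e^\eps-1)\|W_e\|\le2\eps\|W_e\|$. Together with \eqref{eq:basic}, this gives all the claims except the bound on $V$.

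For a scalar FPLF $p$, with $\Lip(p)$ its Lipschitz constant along the line, we have
\begin{equation}\label{eq:V}
V(\sigma(p))\le2\Lip(p)+2V(p).
\end{equation}
Indeed, $V(\sigma(p))$ is the sum of the signed jumps plus twice the total size of the negative jumps. The signed jumps sum to at most $2\Lip(p)$. A negative jump of $\sigma(p)$ can occur only where $p>0$, and there it is a jump of $p$.

Let $M_\ell=\sup_{|u|=1}V(u\cdot z_\ell)$, so that $M_0=0$. Since $z_{\ell-1}$ is $3\|W_e\|$-Lipschitz, \eqref{eq:basic} and \eqref{eq:V} give $M_\ell\le M_{\ell-1}+2\eps_\ell(M_{\ell-1}+3\|W_e\|)$. Hence $M_\ell\le3(e^{2\eps}-1)\|W_e\|\le20\eps\|W_e\|$.
\end{proof}

The main step is to compare the kinks of $F$ and $\bar F$, rather than their values. Let $H=\{w\cdot x+b=0\}$ with $|w|=1$. We say that $g$ has \textit{coefficient} $a\in\R^{d_{out}}$ on $H$ at $y\in H\cap\Omega$ if $g-a\sigma(w\cdot x+b)$ is affine near $y$.

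Choose orthonormal affine coordinates $x=(s,t)$ with $t=w\cdot x+b$. For $\rho>0$ and an affine function $\varphi(s,t)=\mu t+\theta\cdot(s,1)$, put
\[
\Psi_{H,\rho}(\varphi)=\max(0,\,|\mu|-|\theta|/\rho).
\]
This is a Lipschitz, even, positively homogeneous function of $\varphi$. It vanishes unless the zero set of $\varphi$ is close to $H$.

\begin{lemma}\label{lem:kink}
Let $\Omega$ be a domain, and suppose $g$ has coefficient $a$ on $H$ at $y$. For every small enough $\rho$ there is $C$, independent of $L$ and $n$, such that every ResNet with $\eps\le1$ that computes $g$ on $\Omega$ satisfies
\[
\Big|a-\sum_i\Psi_{H,\rho}(\bar p_i)\,W_u\alpha_i\Big|\le CG\eps^2.
\]
\end{lemma}

The point of the lemma is that the sum does not depend on $y$.

\begin{proof}
Write $\Psi=\Psi_{H,\rho}$ and $y=(s_0,0)$. We consider lines $\{s\}\times\R$ with $|s-s_0|\le1$. Constants may depend on $H,y,\rho,x_0$.

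\textit{A linear functional.} Let $q$ be a scalar FPLF on $\R^{d_{in}}$. For almost every $s$, the line meets the hyperplanes of the arrangement of $q$ transversally and one at a time. Near each crossing, $q$ is an affine function plus $a'\sigma(\varphi)$, where $\varphi$ is the affine function with $\mu=1$ that vanishes on the hyperplane crossed. Define
\[
K_s(q)=\sum_{\text{crossings}}a'\,\Psi(\varphi).
\]
Refining the arrangement only adds terms with $a'=0$. So $K_s$ is linear on the span of any finitely many FPLFs, for almost every $s$, and it vanishes on affine functions. We take $s$ generic for all the $p_i$ and $\sigma(p_i)$, and use three facts.
\begin{itemize}
\item[(i)] A crossing contributes at most its slope jump $|a'|$ in absolute value. Thus $|K_s(q)|\le V(q)$.
\item[(ii)] A crossing near which $q=\sigma(\varphi)$, with any $\mu\ne0$, contributes $\Psi(\varphi)$. This holds because $\Psi$ is even and homogeneous, and $\sigma(\varphi)-\sigma(-\varphi)$ is affine.
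\item[(iii)] If $\Psi(\varphi)>0$, then the zero of $\varphi$ on the line has $|t|\le\rho(2+|s_0|)$.
\end{itemize}
By (iii), if $\rho$ and $|s-s_0|$ are small in terms of $g,\Omega,y$, then only crossings near $y$ contribute. Hence $K_s(u\cdot F)=u\cdot a$ for every $u$. By linearity and \eqref{eq:sumdelta}, it remains to show that each neuron satisfies
\begin{equation}\label{eq:oneneuron}
|K_s(\sigma(p_i))-\Psi(\bar p_i)|\le C\delta_i.
\end{equation}
We drop the index $i$, and let $\mu$ be the slope of $\bar p$ along the line.

\textit{Neurons with $|\mu|\le2\delta$.} Here $p$ is $3\delta$-Lipschitz along the line. So $|K_s(\sigma(p))|\le8\delta$ by (i) and \eqref{eq:V}. Also $\Psi(\bar p)\le2\delta$, which proves \eqref{eq:oneneuron}.

\textit{Neurons with $|\mu|>2\delta$.} Here $p$ is monotone along the line, with slope of absolute value greater than $\delta$. So it has exactly one zero $x^*$ there. All other kinks of $\sigma(p)$ on the line are kinks of $p$, and together they contribute at most $V(p)\le\delta$.

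By genericity, $x^*$ lies on exactly one hyperplane of the arrangement. Near $x^*$, the function $\sigma(p)$ is zero on one side of that hyperplane and equals an affine piece $\varphi$ of $p$ on the other. So $\sigma(p)=\sigma(\varphi)$ near $x^*$, and this crossing contributes $\Psi(\varphi)$ by (ii).

It remains to show $|\Psi(\varphi)-\Psi(\bar p)|\le C\delta$, and we may assume that one of the two values is positive. We claim that $|x^*-x_0|\le C$. If $\Psi(\varphi)>0$, this follows from (iii). If $\Psi(\bar p)>0$, then (iii) bounds the zero $\bar x$ of $\bar p$ on the line. Since $|p(\bar x)|\le\delta|\bar x-x_0|$, the slope bound gives $|x^*-\bar x|\le|\bar x-x_0|$, proving the claim.

Now $\varphi-\bar p$ has gradient of norm at most $\delta$, and its value at $x^*$ is at most $\delta|x^*-x_0|$ in absolute value. All its coefficients are therefore $O(\delta)$. As $\Psi$ is Lipschitz, \eqref{eq:oneneuron} follows.
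\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
\textbf{Lower bound}. If $\eps>1$, the cost is at least $\lambda$. If $\eps\le1$, we claim that $G\eps^D\ge c$ for some $c>0$ depending only on $g,\Omega$. The bound then follows by minimizing $c\eps^{-D}+\lambda\eps^{2/k}$ over $\eps$.

For $D=0$, Lemma~\ref{lem:lin} shows that the nonconstant function $g$ is $3G$-Lipschitz. For $D=1$, the function $g$ has two distinct Jacobians, and by the same lemma they differ by at most $4G\eps$.

Let $D=2$, and let $H_j=\{w_j\cdot x+b_j=0\}$, with $|w_j|=1$, be the hyperplanes of the arrangement of $g$ that meet $\Omega$. Then $g$ has a coefficient on $H_j$ at each point of $H_j\cap\Omega$ that lies on no other hyperplane. Suppose that, for each $j$, this coefficient is the same vector $a_j$ at all such points. Then $g-\sum_ja_j\sigma(w_j\cdot x+b_j)$ is locally affine outside finitely many affine subspaces of codimension two. Removing these leaves $\Omega$ connected, so the difference is affine, contradicting $D=2$.

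Hence $g$ has two different coefficients $a,a'$ on one hyperplane $H$. Applying Lemma~\ref{lem:kink} at both points with the same $\rho$ gives $0<|a-a'|\le CG\eps^2$.

\textbf{Upper bound}. We treat $k=2$ here and $k=1$ in Appendix~\ref{app}. The case $D=0$ needs no residual weights. For $D=2$, Proposition~\ref{prop:two} gives $g=b_0+\sum_ja_j\sigma(q_j+b_j)$, where each $q_j$ is a linear combination of ReLUs of affine functions.

We use the coordinates of the stream as registers, as in \cite{kl}. There are $d_{in}$ input registers at level $0$, one scratch register at level $1$, and $d_{out}$ output registers at level $2$. For each $j$, we add $q_j(x)$ to the scratch register, add $a_j\sigma(\text{scratch}+b_j)$ to the output, and subtract $q_j(x)$ from the scratch register. For $D=1$, we omit the scratch register and put the output at level $1$.

This takes a fixed number $L_0$ of one-neuron blocks, each of which writes to one register and reads only from lower levels. Now store each register of level $\nu$ multiplied by $\tau^\nu$, where $0<\tau\le1$. Then $\eps=O(\tau)$ and $G=O(\tau^{-D})$. After balancing, the cost is $O(\tau^{-D}+\lambda\tau)$. Take $\tau=\lambda^{-1/(D+1)}$, and fill any additional blocks and coordinates with zeros.
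\end{proof}

\subsection{Proof of Theorem~\ref{thm:const}}\label{sec:pfconst}

We treat $k=2$, and list the changes for $k=1$ in Appendix~\ref{app}.

\medskip
\noindent\textbf{Upper bound}. Take a representation \eqref{eq:shallow} of $g$ and matrices with $\|U\|_F=\|E\|_F=1$. Put $R=\sum_j|U^{-1}a_j||E^{-1}w_j|$. If $n\ge d_{in}+d_{out}+m$, then for any $\gamma>0$ a single block computes $g$, with
\[
W_e=\begin{bmatrix}\gamma E\\ \gamma^{-1}U^{-1}J\end{bmatrix},\quad
W_u=\begin{bmatrix}0&\gamma U\end{bmatrix},\quad
\omega_j=\begin{bmatrix}\gamma^{-1}E^{-1}w_j\\0\end{bmatrix},\quad
\alpha_j=\begin{bmatrix}0\\ \gamma^{-1}U^{-1}a_j\end{bmatrix},
\]
padded with zeros. After rescaling each neuron so that $|\alpha_j|=|\omega_j|$, the cost is $\gamma^2+\lambda R\gamma^{-2}+O(\gamma^{-2})$. With $\gamma^4=\lambda R$, this is $2\sqrt{\lambda R}+o(1)$.

If $\Omega$ is finite, Carath\'eodory's theorem for cones lets us keep only $d_{out}|\Omega|+1$ reweighted neurons without changing $R$ or the values on $\Omega$. So a fixed width $n_0$ suffices to approach $R_2(g;\Omega)$. The same is true on a domain once we know that a reduced representation is optimal, which is shown below.

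\medskip
\noindent\textbf{Lower bound}. Consider a sequence of ResNets computing $g$, of any depths and widths, with $\lambda\to\infty$ and cost $O(\lambda^{1/2})$. By \eqref{eq:basic},
\begin{equation}\label{eq:seq}
\eps=O(\lambda^{-1/2}),\qquad G\eps^2=O(\lambda^{-1/2}),\qquad\text{cost}\ge2\sqrt{\lambda G\eps}.
\end{equation}
So it suffices to show $\liminf G\eps\ge R_2(g;\Omega)$. Fix $\eta\in(0,1)$ and set
\[
U=\left(\frac{W_uW_u^\top}{\|W_u\|_F^2}+\eta I\right)^{1/2},\qquad
E=\left(\frac{W_e^\top W_e}{\|W_e\|_F^2}+\eta I\right)^{1/2}.
\]
These matrices have eigenvalues in $[\sqrt\eta,2]$ and Frobenius norms $1+O(\eta)$. Since $\|U^{-1}W_u\|\le\|W_u\|_F$ and $\|E^{-1}W_e^\top\|\le\|W_e\|_F$,
\begin{equation}\label{eq:mass}
\sum_i|U^{-1}W_u\alpha_i|\,|E^{-1}W_e^\top\omega_i|\le G\eps.
\end{equation}
In particular, letting $\eta\to0$ shows that $R_2(\bar F)\le G\eps$.

\textit{Finite sets.} For each $y\in\Omega$, fix a scalar one-hidden-layer network $\chi_y$ that is $1$ at $y$ and $0$ on the rest of $\Omega$. Then $\bar F+\sum_y(g(y)-\bar F(y))\chi_y$ represents $g$. By \eqref{eq:sumdelta} and \eqref{eq:mass},
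\[
R_2(g;\Omega)\le(1+O(\eta))\left(G\eps+O(G\eps^2/\eta)\right).
\]
Let $\lambda\to\infty$ and then $\eta\to0$.

\textit{Domains.} Let $h$ be a reduced representation with hyperplanes $H_j$, and write $\Psi_j=\Psi_{H_j,\rho}$. Take $\rho<\sqrt\eta/2$ small enough that Lemma~\ref{lem:kink} applies at a point of each $H_j$, and that no affine function has two positive values $\Psi_j$. The latter is possible because the $H_j$ are distinct. By Lemma~\ref{lem:kink} and \eqref{eq:seq},
\[
|U^{-1}a_j|\le\sum_i\Psi_j(\bar p_i)\,|U^{-1}W_u\alpha_i|+o(1).
\]
If $\Psi_j(\bar p_i)>0$, then $|W_e^\top\omega_i-\mu w_j|\le\rho|\mu|$ for some $\mu$ with $|\mu|\ge\Psi_j(\bar p_i)$. Therefore
\[
(1-2\rho/\sqrt\eta)\,\Psi_j(\bar p_i)\,|E^{-1}w_j|\le|E^{-1}W_e^\top\omega_i|.
\]
Each neuron counts for at most one $j$, so \eqref{eq:mass} yields
\[
(1-2\rho/\sqrt\eta)\sum_j|U^{-1}a_j|\,|E^{-1}w_j|\le G\eps+o(1).
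\]
Letting $\lambda\to\infty$, then $\rho\to0$, then $\eta\to0$, gives $\liminf G\eps\ge R_2(h)$. This holds at all widths, so comparison with the upper bound for an arbitrary representation shows $R_2(h)=R_2(g;\Omega)$.

Finally, for asymptotically optimal networks, \eqref{eq:seq} gives $R_2(\bar F)\le G\eps\le R_2(g;\Omega)+o(1)$. The last claim of the theorem then follows from \eqref{eq:sumdelta}. \qed

\section{Narrow residual networks and the interaction depth}\label{sec:narrow}

The constructions above keep the input and the output in separate registers. We now allow any width $n$, and restrict attention to depth-2 blocks. In a narrow stream, some of the products $\omega_i\cdot\alpha_j$ (the ``virtual weights'' of \cite{elhage}) are forced to be nonzero. We show that chains of such interactions are charged like hidden layers, even if the blocks are ordered so that no signal ever travels along them.

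\paragraph{Interaction depth} For a square matrix $N$, draw an edge $j\to i$ whenever $N_{ij}\ne0$. The \textit{height} $\hgt(N)$ is the largest number of vertices on a directed walk. It is infinite if there is a cycle or a loop.

Let $g$ be a non-affine FPLF on a domain $\Omega$. Fix $x_0\in\Omega$ on no hyperplane of its arrangement, and let $J$ be the Jacobian of $g$ at $x_0$. List all pairs $(H_j,a_j)$, $j\in[m]$, such that $g$ has the nonzero coefficient $a_j$ on $H_j$ at some point. Write $H_j=\{w_j\cdot x+b_j=0\}$ with $|w_j|=1$ and $w_j\cdot x_0+b_j<0$. When $\dep(g;\Omega)=1$, these are exactly the data of a reduced representation \eqref{eq:shallow}. In general, since $\Omega$ is connected, every Jacobian of $g$ lies in $J+\spn\{a_jw_j^\top\}$. Let $A$ have columns $a_j$, and let $W$ have rows $w_j^\top$.

\begin{definition}[Interaction depth]
The interaction depth of $g$ at width $n$ is\footnote{It does not depend on $x_0$. Moving $x_0$ changes some signs and replaces $J$ by $J+A\Delta W$ with $\Delta$ diagonal. For $N$ of finite height, passing to $(I+N\Delta)^{-1}N$ then preserves the rank and does not increase the height.}
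\[
\dep_n(g;\Omega)=\inf\left\{\hgt(N):N\in\R^{m\times m},\ \rank\begin{bmatrix}J&A\\W&N\end{bmatrix}\le n\right\}\in\{1,2,\ldots,\infty\}.
\]
\end{definition}

\begin{theorem}[Cost at every width]\label{thm:narrow}
Let $g$ be a non-affine FPLF on a domain $\Omega$, let $n\ge1$, and let $D=\dep_n(g;\Omega)$. There are $C,L_0$, depending only on $g,\Omega,n$, such that the following hold for all $\lambda\ge1$ and $L\ge L_0$.
\begin{itemize}
\item[(a)] $c^2_{L,n,\lambda}(g;\Omega)\ge C^{-1}\lambda^{D/(D+1)}$, where the exponent is $1$ if $D=\infty$.
\item[(b)] If $D<\infty$ and $\dep(g;\Omega)=1$, then $c^2_{L,n,\lambda}(g;\Omega)\le C\lambda^{D/(D+1)}$.
\item[(c)] If $D<\infty$ and $\Omega$ is convex, then $c^2_{L,n+1,\lambda}(g;\Omega)\le C\lambda^{2D/(2D+1)}$.
\end{itemize}
\end{theorem}

Any fixed network has cost $O(\lambda)$. So (a) and (b) give the exponent of a one-hidden-layer function at every width at which it can be represented. For a general FPLF on a convex domain, (a) and (c) locate, to within one, the width at which the cost becomes sublinear in $\lambda$. For functions that need two hidden layers, we do not determine the leading constant, or the exact exponent at widths below $n_2$.

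\begin{corollary}[Trade-off between width and cost]
Let $d\ge2$ and $g(x)=(x_1,\,x_2+\sigma(x_1),\,\ldots,\,x_d+\sigma(x_{d-1}))$ on $\Omega=(-1,1)^d$. For every integer $r\ge0$ and all large $L$,
\[
c^2_{L,d+r,\lambda}(g;\Omega)=\Theta\big(\lambda^{D/(D+1)}\big),\qquad D=\left\lceil\frac{d-1}{r+1}\right\rceil.
\]
\end{corollary}
\begin{proof}
Take $x_0$ with negative coordinates. Then $J=I$, $m=d-1$, and $WA$ is the adjacency matrix of a directed path on $m$ vertices. By the Schur complement, the constraint on $N$ is $\rank(N-WA)\le r$, which forces $\dim\ker N\le r+1$. If $N$ has finite height, then $N^{\hgt(N)}=0$, so $m\le(r+1)\hgt(N)$. Conversely, deleting at most $r$ edges cuts the path into pieces with at most $\lceil m/(r+1)\rceil$ vertices.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:narrow}}

A cheap ResNet will give a low-rank completion in which the unwanted entries of $N$ are small but not zero. Making them zero can raise the minimum rank. For instance, $\left[\begin{smallmatrix}\delta&1\\1&*\end{smallmatrix}\right]$ has a rank-one completion exactly when $\delta\ne0$ (compare \cite{rc}). The next lemma shows that this difficulty disappears when the bounds on the entries have product form. Its proof uses the staircase structure familiar from minimal rank completions of triangular patterns \cite{woe}.

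\begin{lemma}\label{lem:round}
For every real matrix $B$ there is $\kappa>0$ with the following property. Suppose $|X_{ij}|\le\xi_i\zeta_j$ for all $i,j$, where $\xi_i,\zeta_j\ge0$. Then there is a matrix $Y$, supported on $\{(i,j):\xi_i\zeta_j\ge\kappa\}$, with $\rank(B+Y)\le\rank(B+X)$.
\end{lemma}
\begin{proof}
Reorder the rows and columns so that $\xi$ and $\zeta$ are non-decreasing. There are finitely many orderings, so it suffices to find $\kappa$ for each one. Gaussian elimination gives a Bruhat decomposition $B=T_1PT_2$. Here $T_1$ is invertible and lower triangular, $T_2$ is invertible and upper triangular, and $P$ is a $0$--$1$ matrix with at most one $1$ in each row and column.

Write $P=P_0+P_1$, where $P_0$ keeps the entries at positions with $\xi_i\zeta_j<\kappa$, and put $Y=-T_1P_1T_2$. If $Y_{ij}\ne0$, then $(P_1)_{i'j'}\ne0$ for some $i'\le i$ and $j'\le j$, so $\xi_i\zeta_j\ge\kappa$. Also $\rank(B+Y)=\rank(P_0)$.

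By triangularity and monotonicity, $X'=T_1^{-1}XT_2^{-1}$ satisfies $|X'_{ij}|\le C\xi_i\zeta_j$, with $C$ depending only on $T_1,T_2$. Let $(i_1,j_1),\ldots,(i_r,j_r)$ be the positions of the ones in $P_0$. The submatrix of $P+X'$ on these rows and columns, in this order, is $I+X''$ with $|X''_{ab}|\le C\xi_{i_a}\zeta_{j_b}$.

The spectral radius of $X''$ is at most that of this dominating rank-one matrix, namely $C\sum_a\xi_{i_a}\zeta_{j_a}\le C\kappa\rank(B)$. For small $\kappa$ this is less than $1$. Then $I+X''$ is invertible, and $\rank(B+X)=\rank(P+X')\ge\rank(P_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
\textbf{Lower bound}. Let $\kappa$ be given by Lemma~\ref{lem:round} for $B=\left[\begin{smallmatrix}J&A\\W&0\end{smallmatrix}\right]$, and consider a width-$n$ ResNet computing $g$. We may assume $\eps<\min(1/4,\kappa/8)$, since otherwise the cost is at least a constant times $\lambda$.

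Near almost every $x\in\Omega$, each preactivation has constant sign. At such a point the Jacobian of $g$ is $W_u\Pi(x)W_e$, where $\Pi(x)$ is the ordered product of the matrices $I+\sum_{i\in I_\ell,\,p_i(x)>0}\alpha_i\omega_i^\top$. Thus $\|\Pi(x)-I\|\le2\eps$. Choose such a point $x'$ near $x_0$, and put $U=W_u$ and $E=\Pi(x')W_e$. Then $J=UE$ and $\|U\|\|E\|\le2G$.

Each $a_jw_j^\top$ is a difference of two Jacobians, so $a_jw_j^\top=UM_jE$ with $\|M_j\|\le8\eps$. Using pseudoinverses, let $\hat\alpha_j=U^+a_j$ and $\hat\omega_j=(E^+)^\top w_j$. Then
\[
U\hat\alpha_j=a_j,\qquad E^\top\hat\omega_j=w_j,\qquad
|\hat\alpha_j||\hat\omega_j|=\|U^+UM_jEE^+\|\le8\eps.
\]
Put $r_j=|\hat\omega_j|$. These relations give $1/\|E\|\le r_j\le8\eps\|U\|/|a_j|$, and therefore
\begin{equation}\label{eq:spread}
r_i/r_j\le CG\eps\qquad\text{for all }i,j\in[m].
\end{equation}

Let $N'_{ij}=\hat\omega_i\cdot\hat\alpha_j$. The matrix $\left[\begin{smallmatrix}J&A\\W&N'\end{smallmatrix}\right]$ factors through $\R^n$, and $|N'_{ij}|\le r_i\cdot8\eps/r_j$. Apply Lemma~\ref{lem:round} with row weights $(0,\ldots,0,r_1,\ldots,r_m)$ and column weights $(0,\ldots,0,8\eps/r_1,\ldots,8\eps/r_m)$. We obtain $N$ such that
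\[
\rank\begin{bmatrix}J&A\\W&N\end{bmatrix}\le n,\qquad\qquad N_{ij}\ne0\ \Longrightarrow\ \frac{r_i}{r_j}\ge\frac{\kappa}{8\eps}>1.
\]
So $N$ has finite height, which is impossible if $D=\infty$. If $D<\infty$, then $N$ has a walk with $D$ vertices. Along this walk, \eqref{eq:spread} gives $(\kappa/(8\eps))^{D-1}\le CG\eps$. Thus $G\eps^D$ is bounded below by a positive constant, and (a) follows from \eqref{eq:basic}.

\textbf{Upper bound}. Take $N$ of height $D$ as in the definition, and factor the block matrix through $\R^n$. This gives matrices $U,E$ and vectors $\alpha_j,\omega_j\in\R^n$ with
\[
J=UE,\qquad a_j=U\alpha_j,\qquad w_j=E^\top\omega_j,\qquad N_{ij}=\omega_i\cdot\alpha_j.
\]
Let $\nu_j\in[D]$ be the largest number of vertices on a walk ending at $j$. Put $Z_0=\R^n$, and $Z_\nu=\spn\{\alpha_j:\nu_j\ge\nu\}$ for $1\le\nu\le D+1$. Since $N_{ij}\ne0$ implies $\nu_i>\nu_j$, we have $\omega_i\perp Z_{\nu_i}$.

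For $0<\tau\le1$, let $S_\tau$ act as multiplication by $\tau^\nu$ on $Z_\nu\cap Z_{\nu+1}^\perp$, for $0\le\nu\le D$. Then
\begin{equation}\label{eq:scale}
|S_\tau\alpha|\le\tau^\nu|\alpha|\ \text{ for }\alpha\in Z_\nu,\qquad\qquad
|S_\tau^{-1}\omega|\le\tau^{1-\nu}|\omega|\ \text{ for }\omega\perp Z_\nu.
\end{equation}

\textit{One hidden layer.} Start from $z_0=Ex$, and apply the neurons $\alpha_j\sigma(\omega_j\cdot z+b_j)$ one per block, in non-increasing order of $\nu_j$. When neuron $j$ is applied, all earlier updates lie in $Z_{\nu_j}$, so it reads exactly $w_j\cdot x+b_j$. With unembedding $U$ and a suitable output bias, the network computes $g$.

Now store $S_\tau z$ in place of $z$. By \eqref{eq:scale}, the new network has $\eps=O(\tau)$ and $G=O(\tau^{-D})$. Balancing and taking $\tau=\lambda^{-1/(D+1)}$ proves (b).

\textit{General FPLFs.} Let $Q_\nu$ be the orthogonal projection onto $UZ_\nu\cap(UZ_{\nu+1})^\perp$. The function $\tilde g(x)=g(x)-g(x_0)-J(x-x_0)$ takes values in $\spn\{a_j\}=UZ_1$, so $\tilde g=\sum_{\nu=1}^DQ_\nu\tilde g$. Using a linear right inverse of $U:Z_\nu\to UZ_\nu$, write $Q_\nu\tilde g=Ug_\nu$ with $g_\nu:\Omega\to Z_\nu$.

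Since $Q_\nu a_j=0$ when $\nu_j>\nu$, every affine piece of $g_\nu$ depends only on the variables $w_j\cdot x$ with $\nu_j\le\nu$. On a convex domain, a scalar FPLF is a maximum of minima of its affine pieces \cite{ovc}. We apply this to the coordinates of $g_\nu$ in a basis of $Z_\nu$, and then use Proposition~\ref{prop:two}. It follows that $g_\nu$ is a two-hidden-layer network in those variables, with output weights in $Z_\nu$.

Start from $Ex$, with one additional scratch register. For $\nu=D,\ldots,1$, add $g_\nu(x)$ to the stream as in the proof of Theorem~\ref{thm:wide}. Throughout stage $\nu$, all updates made so far lie in $Z_\nu$, so the required variables can be read as $\omega_j\cdot z$.

Finally, store $S_{\tau^2}z$ in place of $z$. During stage $\nu$, store the scratch register multiplied by $\tau^{2\nu-1}$. This is consistent because that register is zero between stages. By \eqref{eq:scale}, every neuron has size $O(\tau)$, while $G=O(\tau^{-2D})$. Balancing and taking $\tau=\lambda^{-1/(2D+1)}$ proves (c).
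\end{proof}

\appendix

\section{Deferred details for depth-1 blocks}\label{app}

Two features of depth-1 blocks need attention. They can only increase the coordinates of the stream, and the factor $L$ in the cost requires each update to be spread over many blocks.

\textit{Upper bound in Theorem~\ref{thm:wide}.} Use the same register program, but represent each scratch or output register as a difference of two coordinates at the same level. This takes width $n_1$. Each of the $L_0$ instructions now adds a single ReLU to a single coordinate. After the rescaling by $\tau^\nu$, it is a depth-1 block with $\|W_\ell\|_F=O(\tau)$.

An instruction does not change the coordinates that it reads. So we may replace it by $\lfloor L/L_0\rfloor$ copies, with weights and biases divided by $\lfloor L/L_0\rfloor$. The blocks then cost $O(\lambda\tau^2)$ in total. Multiplying the stream by a positive scalar leaves the matrices $W_\ell$ unchanged, so we may also arrange $\|W_u\|_F=\|W_e\|_F$. The total cost is $O(\tau^{-D}+\lambda\tau^2)$, and we take $\tau=\lambda^{-1/(D+2)}$.

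\textit{Upper bound in Theorem~\ref{thm:const}.} Take a representation \eqref{eq:shallow} with all $a_j,w_j\ne0$, and a matrix with $\|E\|_F=1$. Put
\[
R=\sum_j|a_j||E^{-1}w_j|,\qquad t_j=\left(\frac{|E^{-1}w_j|}{R|a_j|}\right)^{1/2}.
\]
Embed $x$ as $(\gamma Ex,\,0,\,Jx)\in\R^{d_{in}}\times\R^m\times\R^{d_{out}}$. Let each of the $L$ blocks add $\sigma(w_j\cdot x+b_j)/(L\gamma t_j)$ to the $j$th middle coordinate, for every $j$, reading $x$ from the first group of coordinates. The unembedding has column $\gamma t_ja_j$ for the $j$th middle coordinate, is the identity on the last group, and is zero on the first. With output bias $b_0$, this computes $g$.

We have $\sum_jt_j^2|a_j|^2=1$ and $\sum_j|E^{-1}w_j|^2/t_j^2=R^2$. So the cost is $\gamma^2+\lambda R^2\gamma^{-4}+O(1)$. With $\gamma^6=2\lambda R^2$, it equals $3\lambda^{1/3}(R/2)^{2/3}+O(1)$. The width $n_0$ is chosen as in Section~\ref{sec:pfconst}.

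\textit{Lower bound in Theorem~\ref{thm:const}.} For networks of cost $O(\lambda^{1/3})$, the estimates \eqref{eq:seq} become
\[
\eps=O(\lambda^{-1/3}),\qquad G\eps^2=O(\lambda^{-1/3}),\qquad\text{cost}\ge G+\lambda\eps^2\ge3\lambda^{1/3}(G\eps/2)^{2/3}.
\]
Within a block, the vectors $W_u\alpha_i$ are the columns of $W_u$. By Cauchy--Schwarz, $\sum_{i\in I_\ell}|W_u\alpha_i||\omega_i|\le\|W_u\|_F\,\eps_\ell$. Hence \eqref{eq:mass} holds with $U^{-1}$ omitted. The rest of the argument in Section~\ref{sec:pfconst}, including its final paragraph, applies with $U$ omitted and $R_1$ in place of $R_2$.

\end{document}
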